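\documentclass[11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=4cm]{geometry}

\title[Discrete-time Hawkes process with inhibition: a short proof]{Stability of a discrete-time Hawkes process with inhibition: a short proof of the discriminant condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem*{thm*}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Poi}{\mathcal{P}}
\newcommand{\Disc}{\operatorname{Disc}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\zero}{\boldsymbol{0}}

\begin{document}

\begin{abstract}
In this paper, we revisit the discrete-time Hawkes process with inhibition $(\tilde X_n)$, in which the law of $\tilde X_n$ given the past is Poisson with parameter
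\[
\left(a_1\tilde X_{n-1}+\cdots+a_p\tilde X_{n-p}+\lambda\right)_+,
\qquad a_1,\ldots,a_p\in\R,\quad \lambda>0.
\]
Let $P(X)=X^p-a_1X^{p-1}-\cdots-a_p$. For $p=3$, Costa, Maillard and Muraro proved geometric ergodicity when $a_2<0$, $a_3<0$ and $P$ has negative discriminant. We give an elementary proof of about one page, which needs no Lyapunov function. It yields uniform ergodicity, and it works for every $p\ge2$, provided that $a_2,\ldots,a_p\le0$ and that $P$ has no root in $[0,\infty)$. A separate argument shows that, in their theorem, the assumption $a_2<0$ can be relaxed to $a_2<1$.
\end{abstract}

\maketitle

\section{Introduction}

A Hawkes process \cite{Hawkes} is a point process in which every event modifies the rate of the later ones. In the original model an event can only raise this rate, and stability is governed by the mean number of events that it triggers.

Much less is known in the presence of \emph{inhibition}, that is, when an event may also lower the rate. The general criteria of \cite{BM} and \cite{CGMT} involve the absolute value and the positive part of the interaction, respectively, so they cannot detect that inhibition stabilizes the process. This effect has been established in particular models, for instance in \cite{RL}. For multivariate processes with the dimension as part of the input, the existence of a stationary regime has recently been shown to be undecidable \cite{BK}.

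We work with the discrete model studied by Costa, Maillard and Muraro \cite{CMM2,CMM3}. Fix $p\ge1$, real numbers $a_1,\ldots,a_p$, a baseline $\lambda>0$ and initial values $\tilde X_0,\ldots,\tilde X_{1-p}$ in $\N=\{0,1,\ldots\}$. For $n\ge1$, given the past,
\begin{equation}
\label{eq:model}
\tilde X_n\sim\Poi\left(\left(a_1\tilde X_{n-1}+\cdots+a_p\tilde X_{n-p}+\lambda\right)_+\right).
\end{equation}
Here $v_+=\max(v,0)$, and $\Poi(t)$ stands for the Poisson law of mean $t\ge0$, or for a variable with this law.

With nonnegative coefficients, \eqref{eq:model} is a classical model for count time series \cite{FLO}. With signed coefficients, the case $p=2$ is classified in \cite{CMM2}, up to a boundary curve. The main theorem of \cite{CMM3} concerns $p=3$. It states that the process is geometrically ergodic if $a_2,a_3<0$ and $X^3-a_1X^2-a_2X-a_3$ has negative discriminant, a condition which allows arbitrarily large $a_1$. The proof given there, the only one we know of, rests on a rational Lyapunov function and on the study of a degenerate quadratic form in three variables.

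In this paper, we deduce that theorem from two observations. First, at each step, the inequality
\[
\tilde X_n\le\left(a_1\tilde X_{n-1}+\cdots+a_p\tilde X_{n-p}\right)_+
\]
holds with a probability bounded away from zero, whatever the past. Second, under the assumptions of the theorem, a nonnegative sequence which keeps satisfying this inequality vanishes after a number of steps that does not depend on its initial values. Together they give Doeblin's condition, and hence a convergence rate which is uniform in the initial state. The argument is the same for every $p\ge2$, as long as $a_2,\ldots,a_p\le0$ and the characteristic polynomial has no root in $[0,\infty)$.

The whole proof is in Section~\ref{sec:proof}. Section~\ref{sec:complements} contains complements which that proof does not use: two cases where the convergence cannot be uniform, and two further cases of geometric ergodicity.

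\section{Main results}

\subsection{The general setting}

The vectors
\[
X_n:=(\tilde X_n,\tilde X_{n-1},\ldots,\tilde X_{n-p+1}),\qquad n\ge0,
\]
form a Markov chain on $\N^p$. We write $T$ for its transition matrix, $\P_x$ for its law when $X_0=x$, and $\zero=(0,\ldots,0)$. The chain is \emph{geometrically ergodic} if there are a stationary distribution $\mu$, a number $\rho\in(0,1)$ and finite constants $C(x)$ such that
\[
\dtv\big(T^n(x,\cdot),\mu\big)\le C(x)\rho^n\qquad\text{for all }x\in\N^p,\ n\ge0,
\]
where $\dtv(\nu,\mu)=\sup_A|\nu(A)-\mu(A)|$. It is \emph{uniformly ergodic} if, in addition, $C(x)$ can be taken independent of $x$. The \emph{characteristic polynomial} of the model is
\[
P(X):=X^p-a_1X^{p-1}-\cdots-a_{p-1}X-a_p.
\]

\subsection{Existing results for three parameters}

When $p=3$ we follow \cite{CMM3} and write $(a,b,c)$ for $(a_1,a_2,a_3)$. The discriminant
\[
\Disc(P)=a^2b^2+4b^3-4a^3c-18abc-27c^2
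\]
is negative exactly when $P$ has one real root and two non-real roots. The result that we reprove reads as follows.

\begin{thm*}[Theorem 2.2 in \cite{CMM3}]
For $p=3$, the conditions $b<0$, $c<0$ and $\Disc(P)<0$ imply that $(X_n)_{n\ge0}$ is geometrically ergodic.
\end{thm*}

Let us recall how it is obtained in \cite{CMM3}. The states from which the Poisson parameter is zero are shown to form a small set, and a Foster--Lyapunov criterion is applied to
\[
V_\alpha(i,j,k)=\frac{i+\alpha j}{j+\alpha k+1}+1.
\]
The drift of $V_\alpha$ is governed by a quadratic form. To control its sign, one factors its determinant, takes $-\alpha$ to be the real root of $P$, proves that a minor is positive by solving the inequality $\Disc(P)<0$ in $c$, checks that the isotropic line meets the nonnegative orthant only at the origin, and concludes by a perturbation argument. Our proof uses none of these computations, nor the drift criterion.

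\subsection{Recurrence}

We state the result for general $p$, since the proof is no longer than for $p=3$.

\begin{thm}
\label{thm:general}
Let $p\ge2$. Assume that $a_2,\ldots,a_p\le0$ and that $P$ has no root in $[0,\infty)$. Then there exist $N\ge1$ and $\varepsilon\in(0,1)$ such that
\begin{equation}
\label{eq:doeblin}
\P_x(X_N=\zero)\ge\varepsilon\qquad\text{for every }x\in\N^p,
\end{equation}
and $(X_n)_{n\ge0}$ is uniformly ergodic.
\end{thm}

The theorem of Costa, Maillard and Muraro is contained in the following special case.

\begin{thm}
\label{thm:three}
Let $p=3$, $b\le0$, $c<0$ and $\Disc(P)<0$. Then $(X_n)_{n\ge0}$ is uniformly ergodic, and in particular geometrically ergodic.
\end{thm}

Both theorems are proved in Section~\ref{sec:proof}.

\subsection{Complements and a conjecture of Costa, Maillard and Muraro}

The next proposition marks the limits of the method.

\begin{prop}
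\label{prop:notuniform}
The chain $(X_n)_{n\ge0}$ is not uniformly ergodic in either of the following cases:
\begin{enumerate}
\item $P$ has a root in $(0,\infty)$;
\item $p=3$, $b>0$, $c<0$ and $\Disc(P)<0$.
\end{enumerate}
\end{prop}

Thus, when $p\ge2$, $a_2,\ldots,a_p\le0$ and $a_p\ne0$, the root condition of Theorem~\ref{thm:general} is necessary and sufficient for uniform ergodicity. Geometric ergodicity holds more widely.

\begin{prop}
\label{prop:geometric}
The chain $(X_n)_{n\ge0}$ is geometrically ergodic in either of the following cases:
\begin{enumerate}
\item $(a_1)_++\cdots+(a_p)_+<1$;
\item $p=3$, $0<b<1$, $c<0$ and $\Disc(P)<0$.
\end{enumerate}
\end{prop}

Case (1) is the other stability result of \cite{CMM3} (Theorem 2.1 there), which already has a short proof by a linear Lyapunov function. Case (2) concerns Conjecture 2.5 of \cite{CMM3}, which predicts ergodicity for $b\le1$, $c<0$ and $\Disc(P)<0$. Together with Theorem~\ref{thm:three}, it proves the conjecture for $b<1$. We do not treat the endpoint $b=1$. The two propositions are proved in Section~\ref{sec:complements}.

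\section{Recurrence: proofs of Theorems~\ref{thm:general} and \ref{thm:three}}
\label{sec:proof}

\subsection{Doeblin's criterion}

The only fact about Markov chains that we need is the following classical one, due to Doeblin (see \cite[Chapter 16]{MT}). We include its proof.

\begin{prop}
\label{prop:doeblin}
If \eqref{eq:doeblin} holds for some $N\ge1$ and $\varepsilon\in(0,1)$, then the chain has a unique stationary distribution $\mu$, and
\[
\dtv\big(T^n(x,\cdot),\mu\big)\le(1-\varepsilon)^{\lfloor n/N\rfloor}\qquad\text{for all }x\in\N^p,\ n\ge0.
\]
\end{prop}

\begin{proof}
We can write $T^N(x,y)=\varepsilon\mathbf 1_{\{y=\zero\}}+(1-\varepsilon)S(x,y)$ with $S$ a stochastic matrix. Stochastic matrices do not increase $\dtv$, so $\nu\mapsto\nu T^N$ is a $(1-\varepsilon)$-contraction of the complete metric space of probability measures on $\N^p$. Let $\mu$ be its unique fixed point. As $\mu T$ is also a fixed point, $\mu T=\mu$. Applying the contraction $\lfloor n/N\rfloor$ times gives the bound.
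\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

Since $P$ is monic and has no root in $[0,\infty)$, it is positive there. The function $r\mapsto P(r)/r^{p-1}$ is therefore positive and continuous on $(0,\infty)$, and it tends to $+\infty$ at both ends. We may thus define
\begin{equation}
\label{eq:constants}
\delta:=\min_{r>0}\frac{P(r)}{r^{p-1}}>0,\qquad
K:=\left\lceil\frac{(a_1)_+}{\delta}\right\rceil,\qquad
N:=K(p-1)+p.
\end{equation}

\subsubsection*{Extinction in bounded time.}
The idea is that any upper bound $r>0$ on the ratio of consecutive terms improves to $(r-\delta)_+$ after $p-1$ more steps.

\begin{lemma}
\label{lem:extinction}
Under the assumptions of Theorem~\ref{thm:general}, let $u_{1-p},\ldots,u_N$ be nonnegative numbers such that
\begin{equation}
\label{eq:sub}
u_n\le(a_1u_{n-1}+\cdots+a_pu_{n-p})_+\qquad\text{for }1\le n\le N.
\end{equation}
Then $u_N=u_{N-1}=\cdots=u_{N-p+1}=0$.
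\end{lemma}

\begin{proof}
We prove by induction on $k\in\{0,\ldots,K\}$ that
\begin{equation}
\label{eq:ratio}
u_n\le(a_1-k\delta)_+\,u_{n-1}\qquad\text{for }k(p-1)<n\le N.
\end{equation}
For $k=0$, this follows from \eqref{eq:sub} because $a_2,\ldots,a_p\le0$.

Assume \eqref{eq:ratio} for some $k<K$, so that $r:=a_1-k\delta>0$, and let $(k+1)(p-1)<n\le N$. Using \eqref{eq:ratio} at the indices $n-1,\ldots,n-p+1$, we get $u_{n-i}\ge u_{n-1}/r^{i-1}$ for $2\le i\le p$. Since $a_2,\ldots,a_p\le0$,
\[
\sum_{i=1}^pa_iu_{n-i}
\le\Big(\sum_{i=1}^p\frac{a_i}{r^{i-1}}\Big)u_{n-1}
=\Big(r-\frac{P(r)}{r^{p-1}}\Big)u_{n-1}
\le(r-\delta)\,u_{n-1}.
\]
Taking positive parts and using \eqref{eq:sub} gives \eqref{eq:ratio} for $k+1$.

For $k=K$, the right-hand side of \eqref{eq:ratio} is zero and the range is $N-p<n\le N$.
\end{proof}

\subsubsection*{A Poisson estimate.}
Set $\gamma:=\inf_{t\ge0}\P(\Poi(t)\le t)$. This probability is at least $e^{-t}$, and it tends to $1/2$ as $t\to\infty$ by the central limit theorem. Hence $\gamma>0$.

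\begin{lemma}
\label{lem:poisson}
For every $v\in\R$, we have $\P\big(\Poi((v+\lambda)_+)\le v_+\big)\ge\gamma e^{-\lambda}$.
\end{lemma}

\begin{proof}
We have $(v+\lambda)_+=v_++h$ with $0\le h\le\lambda$, so the variable is distributed as the sum of a $\Poi(v_+)$ and an independent $\Poi(h)$. The first is at most $v_+$ with probability at least $\gamma$, and the second is zero with probability $e^{-h}\ge e^{-\lambda}$.
\end{proof}

\subsubsection*{Conclusion.}
By Lemma~\ref{lem:poisson}, the event
\[
E_n:=\Big\{\tilde X_n\le\big(a_1\tilde X_{n-1}+\cdots+a_p\tilde X_{n-p}\big)_+\Big\}
\]
has conditional probability at least $\gamma e^{-\lambda}$ given $X_0,\ldots,X_{n-1}$. By Lemma~\ref{lem:extinction}, $X_N=\zero$ on $E_1\cap\cdots\cap E_N$. Therefore, for every $x\in\N^p$,
\[
\P_x(X_N=\zero)\ge\P_x(E_1\cap\cdots\cap E_N)\ge(\gamma e^{-\lambda})^N=:\varepsilon.
\]
This is \eqref{eq:doeblin}, and uniform ergodicity follows from Proposition~\ref{prop:doeblin}. \qed

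\subsection{Proof of Theorem~\ref{thm:three}}
\label{sec:three}

As $\Disc(P)<0$, the cubic $P$ has only one real root. This root is negative, because $P(0)=-c>0$ and $P(r)\to-\infty$ as $r\to-\infty$. Since $b,c\le0$, Theorem~\ref{thm:general} applies. \qed

\subsubsection*{Remark on the origin of the ideas.}
The expectation that oscillation and truncation together stabilize the process is expressed in \cite[Section 2.2.2]{CMM3}. The Lyapunov functions of \cite[Section 3.3]{CMM2} and \cite[Section 3.3]{CMM3} already measure ratios of successive terms, and the cost $e^{-\lambda}$ of suppressing the baseline appears in the small-set lemmas of both papers. Improving a bound on ratios by iteration is a standard device in the oscillation theory of delay difference equations, where positive solutions are ruled out by the absence of positive characteristic roots; see \cite{EZ,PS} and \cite[Chapter 7]{GL}. Lemma~\ref{lem:extinction} is a finite-horizon form of that argument. What we add is that the random trajectory itself satisfies \eqref{eq:sub} with a probability bounded below, so that there are no error terms to control.

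\subsubsection*{Remark on the constants.}
Although we only needed $\gamma>0$, it is known that $\gamma=e^{-1}$; see \cite{Teicher} and \cite[Proposition 2.1]{LXH}. Hence $\varepsilon=e^{-(1+\lambda)N}$. For the parameters $(a,b,c)=(5/2,-1,-3)$ simulated in \cite{CMM3}, the identity $P(r)-\frac34r^2=(r-2)^2(r+\frac34)$ gives $\delta=3/4$, $K=4$ and $N=11$ in \eqref{eq:constants}. We have not tried to optimize the resulting rate.

\section{Proofs of the complements}
\label{sec:complements}

Here we compare the chain with its noiseless version. This is a standard method for nonlinear time series \cite{CT} and queueing networks \cite{Dai}, and it is applied to continuous-time Hawkes processes in \cite{BK}. Let $|\cdot|$ be the maximum norm, and define $F:\R_+^p\to\R_+^p$ by
\[
F(x):=\big((a_1x_1+\cdots+a_px_p)_+,\,x_1,\ldots,x_{p-1}\big).
\]
This map satisfies $F(tx)=tF(x)$ for $t\ge0$, and it is Lipschitz with constant $L:=1+\sum_i|a_i|$. The two routine lemmas below are proved in Appendix~\ref{app:technical}.

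\begin{lemma}
\label{lem:approx}
For each $n\ge1$ there is $C_n<\infty$ such that $\E_x|X_n-F^n(x)|\le C_n\sqrt{1+|x|}$ for all $x\in\N^p$.
\end{lemma}

\begin{lemma}
\label{lem:contract}
If there are $m\ge1$ and $\sigma\in[0,1)$ such that $|F^m(x)|\le\sigma|x|$ for all $x\in\R_+^p$, then $(X_n)_{n\ge0}$ is geometrically ergodic.
\end{lemma}

We also note that if $p=3$, $c<0$ and $\Disc(P)<0$, then $P$ is positive on $[0,\infty)$ whatever the sign of $b$, by the argument of Section~\ref{sec:three}. In particular,
\begin{equation}
\label{eq:abc}
a_+b+c=-P(a_+)<0.
\end{equation}
For $a\ge0$, this recovers Lemma B.1 of \cite{CMM3}.

\subsection{Proof of Proposition~\ref{prop:notuniform}}

In both cases there is $v\in\R_+^p$ such that $F^n(v)\ne\zero$ for all $n$. In case (1), if $r>0$ is a root of $P$, then $v=(r^{p-1},\ldots,r,1)$ satisfies $F(v)=rv$. In case (2), $v=(0,1,0)$ satisfies $F^2(v)=((ab+c)_+,b,0)=bv$, by \eqref{eq:abc}.

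Fix $n\ge1$ and start the chain from the coordinatewise integer part of $tv$. By Lemma~\ref{lem:approx} and the properties of $F$, we have $X_n/t\to F^n(v)\ne\zero$ in probability as $t\to\infty$. The probability that $X_n$ lies in a given finite set thus tends to zero. It follows that $\sup_x\dtv(T^n(x,\cdot),\mu)=1$ for every $n$ and every probability measure $\mu$. \qed

\subsection{Proof of Proposition~\ref{prop:geometric}}

We check the assumption of Lemma~\ref{lem:contract}. In case (1), put $\sigma=\sum_i(a_i)_+<1$. The first coordinate of $F(x)$ is at most $\sigma|x|$, and $|F(x)|\le|x|$. Hence $|F^p(x)|\le\sigma|x|$.

In case (2), write $F^n(x)=(u_n,u_{n-1},u_{n-2})$. The roots of $P$ are $-\alpha$ and $\beta e^{\pm i\theta}$, with $\alpha,\beta>0$ and $0<\theta<\pi$. Put $M=\lceil\pi/\theta\rceil+1$.

\medskip
\noindent\textbf{Step 1: one of $u_1,\ldots,u_M$ is zero.}
Otherwise, $u_n=au_{n-1}+bu_{n-2}+cu_{n-3}$ for $1\le n\le M$. On this range, $y_n:=u_n+\alpha u_{n-1}$ is then positive and solves the second-order recurrence with characteristic roots $\beta e^{\pm i\theta}$. Hence $y_n=A\beta^n\cos(n\theta+\varphi)$ for some $A>0$ and $\varphi\in\R$. A step of size $\theta<\pi$ cannot cross an interval of length $\pi$ on which the cosine is nonpositive. So the angles $n\theta+\varphi$, $1\le n\le M$, all lie in one open interval of length $\pi$, which contradicts $(M-1)\theta\ge\pi$.

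\medskip
\noindent\textbf{Step 2: decay after a zero.}
If $j\ge1$ and $u_j=0$, then $c<0$ and \eqref{eq:abc} give
\[
u_{j+1}=(bu_{j-1}+cu_{j-2})_+\le bu_{j-1},\qquad
u_{j+2}=(au_{j+1}+cu_{j-1})_+\le(a_+b+c)_+\,u_{j-1}=0.
\]
Iterating from the index $j\le M$ found in Step 1, we obtain $u_{j+2k}=0$ and
\[
u_{j+2k-1}\le b^ku_{j-1}\le b^kL^M|x|\qquad\text{for all }k\ge0.
\]
As $b<1$, we can choose $k$ with $b^kL^M\le1/2$. Then $|F^{M+2k+2}(x)|\le|x|/2$ for every $x$. \qed

\appendix

\section{Proofs of the technical lemmas of Section~\ref{sec:complements}}
\label{app:technical}

\subsection{Proof of Lemma~\ref{lem:approx}}

Under $\P_x$, the vectors $X_1$ and $F(x)$ can differ only in their first coordinate. The variable $\tilde X_1$ is Poisson, with a mean $s\le L|x|+\lambda$ which is within $\lambda$ of the first coordinate of $F(x)$. Hence $\E_x|X_1-F(x)|\le\sqrt s+\lambda$, which settles the case $n=1$. Next, the Markov property and Jensen's inequality give
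\begin{align*}
\E_x|X_{n+1}-F^{n+1}(x)|
&\le\E_x|X_{n+1}-F(X_n)|+L\,\E_x|X_n-F^n(x)|\\
&\le C_1\sqrt{1+\E_x|X_n|}+LC_n\sqrt{1+|x|}.
\end{align*}
Since $\E_x|X_n|\le L^n|x|+C_n(1+|x|)$, the lemma follows by induction. \qed

\subsection{Proof of Lemma~\ref{lem:contract}}

We use Harris' theorem in the following form \cite{HM}. Let $S$ be a stochastic matrix on a countable set, and let $V\ge0$ be a function such that $SV\le\sigma'V+C$, with $\sigma'\in(0,1)$ and $C<\infty$. Assume that there is a state $z$ such that $\inf\{S(x,z):V(x)\le R\}>0$ for every $R$. Then $S$ has a unique stationary distribution $\mu$, and $\dtv(S^k(x,\cdot),\mu)\le C'(1+V(x))\rho^k$ for some $C'<\infty$ and $\rho\in(0,1)$.

Replacing $m$ by a multiple, we may assume that $m\ge p$, so that $T^m(x,\zero)>0$ for every $x$. By Lemma~\ref{lem:approx}, there is $C<\infty$ such that
\[
\E_x|X_m|\le\sigma|x|+C_m\sqrt{1+|x|}\le\frac{1+\sigma}{2}\,|x|+C.
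\]
The function $V(x)=|x|$ has finite sublevel sets, so the theorem applies to $S=T^m$ with $z=\zero$. Uniqueness gives $\mu T=\mu$. Finally, $\dtv(T^n(x,\cdot),\mu)$ is nonincreasing in $n$, so its geometric decay extends from the multiples of $m$ to all $n$. \qed

\end{document}
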